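# A Max-Flow Min-Cut Theorem for the Cost of Estimating a Causal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how accurately a causal effect can be estimated from observational data when every measurement has a cost. We allow any sequential strategy: the investigator may switch between identification formulas, pool partial records, and choose each measurement in the light of all earlier ones. We show that the minimax error under a large budget is governed by a minimum cut in the causal graph. In every graph without mediators, with arbitrary hidden variables and costs, we determine it exactly, and measuring the cheapest adjustment set on every unit is optimal. With mediators, under a condition on instruments, one formula found by a maximum-flow computation is optimal up to a factor of four, and we obtain the exact constant in the limit of weak dependence on the treatment. Our lower bounds turn a flow into a causal model in which no measurement yields more Fisher information than it costs. Some condition on the graph is necessary: with one confounded instrument, a mixture of non-identifying measurement sets can beat every formula by a factor logarithmic in the size of the graph.

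## 1 Introduction

A causal effect can often be identified in many ways. An epidemiologist may measure the causes of an exposure, the causes of the outcome, the mediators between the two, or some of each. These choices differ in cost and in precision. Malek and Chiappa [11] proposed treating each identification formula as the arm of a bandit and searching for the arm with the smallest product of cost and asymptotic variance. They closed by asking for the best *estimate* that a limited budget can buy.

In this problem the investigator need not settle on one formula. She can measure different variables on different units, including sets that identify nothing on their own. She can look at a unit's treatment and outcome before deciding what else to measure, and she can return to the unit later. To know whether a good formula is a good use of the budget, one needs a lower bound for all such strategies.

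Earlier work optimizes over narrower sets of choices. Graphical criteria compare the variances of adjustment sets at equal sample sizes [10, 14]. Flow algorithms find a cheapest adjustment set [18], and the most efficient among the cheapest [16], but do not compare it with other ways of spending the budget. Gupta et al. [8, 9] divide a budget among a given list of data sources and match the best fixed allocation for given moment conditions. Mareis and Drton [12] optimize staged sampling in a linear front-door model, within a class of augmented estimators. To our knowledge, no graphical lower bound on the cost of estimation was known for general sequential strategies.

We make three contributions. First, Section 3 shows that a flow in the causal graph, with measurement costs as capacities, certifies such a lower bound. Second, Section 4 matches this bound with two non-adaptive algorithms built on a minimum cut. For the graphs we call regular, this solves the minimax form of the budget problem up to a universal constant, and exactly in two regimes. Third, Section 5 gives irregular graphs on which every formula is far from minimax.

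The cut formulas are those of Tian and Pearl [17], and their influence functions are due to Bhattacharya et al. [1], extending [6]. Bounding a design problem through one least favourable direction goes back to Elfving [3]. Passing a secret along a path by publishing differences of keys is a cryptographic device [2, 5], and parity constructions are familiar from non-identifiability proofs [15]. The new step is to superpose many such paths, weighted by a flow, so that information is bounded by expenditure for every adaptive strategy.

## 2 Causal Effect Estimation as a Budget Problem

**Problem Setting.** Let $\mathcal G$ be a causal DAG with a treatment $X\in\{-1,1\}$ and a real outcome $Y$ that descends from $X$. The target is
$$\tau=\mathbb E[Y\mid \mathrm{do}(X=1)]-\mathbb E[Y\mid \mathrm{do}(X=-1)].$$
All other nodes are *covariates*. Recruiting a unit and recording $(X,Y)$ costs $c_0>0$. Measuring covariate $u$ on that unit costs $c_u\in[0,\infty]$, and hidden variables have infinite cost. We write $c(Z)=\sum_{u\in Z}c_u$.

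We assume that every node is an ancestor of $Y$. Nothing is lost, since other nodes can be ignored in our upper bounds and held constant in our lower bounds. A *mediator* is a covariate that descends from $X$. An *instrument* is a covariate whose directed paths to $Y$ all pass through $X$. It need not be unconfounded.

**Assumptions on the Distribution.** State spaces are finite and of arbitrary size. Distributions are strictly positive and factorize according to $\mathcal G$, and we call the factors *mechanisms*. Let $V$ collect all variables other than $X$. Then $p(x,v)=e(x\mid v)p_x(v)$, where $e$ is the mechanism of $X$ and $p_x$ is the distribution of $V$ under $\mathrm{do}(X=x)$. The weights
$$\alpha=\frac{X}{e(X\mid V)},\qquad \beta=\frac{p_1(V)-p_{-1}(V)}{p_X(V)}$$
underlie back-door and front-door estimation respectively, and $\tau=\mathbb E[\alpha Y]=\mathbb E[\beta Y]$. For $\nu,\sigma,\rho>0$ we consider the classes
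$$\mathcal P_\nu=\{p:\mathbb E[(\alpha^2+\beta^2)Y^2]\le\nu\},$$
$$\mathcal W_{\sigma,\rho}=\{p:\mathbb E[Y^2]\le\sigma^2,\ \ \mathbb E[((\alpha-2X)^2+\beta^2)Y^2]\le\rho^2\}.$$
The first imposes overlap in second-moment form. For small $\rho$, the second describes a balanced treatment with weak confounding and weak effects.

**Experimental Protocol.** Units are independent draws from $p$. A *strategy* is any rule, possibly randomized, for the following protocol.

> **Given:** graph $\mathcal G$, costs, budget $B$
> **repeat**, never spending more than $B$ in total:
> &emsp;either recruit a unit, pay $c_0$ and observe its $(X,Y)$,
> &emsp;or choose a recruited unit and a covariate $u$ not yet measured on it, pay $c_u$ and observe its value
> **Return:** an estimate $\hat\tau$

**The Price of a Causal Effect.** For a class $\mathcal P$, define
$$\mathrm{Price}(\mathcal P)=\sup_{\mathcal Q}\ \limsup_{B\to\infty}\ B\,\inf_{\text{strategies}}\ \sup_{p\in\mathcal Q}\mathbb E_p[(\hat\tau-\tau)^2],$$
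where $\mathcal Q$ ranges over compact subsets of $\mathcal P$ with common state spaces. Guaranteeing a small root mean squared error $\epsilon$ therefore takes a budget of about $\mathrm{Price}(\mathcal P)/\epsilon^2$. When one formula is used on every unit, $B$ times the mean squared error tends to the cost-adjusted asymptotic variance of [11].

## 3 A Max-Flow Min-Cut Theorem for the Price

This section introduces the graphical quantities and states the main result. Complete proofs are in the appendix.

### 3.1 Cuts and Flows

For a covariate $u$, let $\mathcal N(u)$ consist of $u$ and its children. These are the nodes whose mechanisms involve $u$.

**Definition 1.** *A* cut *is a set $R$ of nodes that contains $X$ and no child of $X$. Its* boundary *$Z_R$ is the set of covariates $u$ for which $\mathcal N(u)$ meets both $R$ and $R^c$. We put $\kappa=\min_R c(Z_R)$.*

**Definition 2.** *A* route *is a sequence $\gamma=(w_0,u_1,w_1,\dots,u_k,w_k)$ of distinct nodes $w_i$, its* junctions, *and distinct covariates $u_i$, its* links, *such that $w_0=X$, $w_k$ is a child of $X$, and $w_{i-1},w_i\in\mathcal N(u_i)$ for all $i$. A covariate may be both a junction and a link. A* flow *assigns weights $f_\gamma\ge0$ to routes so that the routes with link $u$ have total weight at most $c_u$. Its* value *is $\sum_\gamma f_\gamma$.*

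**Lemma 1.** *The number $\kappa$ is the least cost of a set containing a link of every route, and also the supremum of the values of flows. A minimum cut can be found with one maximum-flow computation.*

**Definition 3.** *A route is* regular *if it has a* pivot *$j\in\{1,\dots,k\}$ such that each of $w_1,\dots,w_{j-1}$ is an ancestor of $X$ or of $w_j$, and none of $w_j,\dots,w_k$ is an instrument. Let $\kappa_{\rm reg}$ be the supremum of the values of flows that use only regular routes. The graph is* regular *if all its routes are.*

In a regular graph $\kappa_{\rm reg}=\kappa$ for all costs.

**Lemma 2.** *A graph is regular if it has no mediators. It is also regular if each connected component of the subgraph induced by the instruments has at most one parent outside the component.*

In particular, graphs without instruments are regular. These include both graphs considered in [11].

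### 3.2 The Main Result

**Theorem 1.** *The following hold for every graph and all costs.*

*(a) For every $\nu>0$,*
$$\frac\nu4\left(\sqrt{c_0}+\sqrt{c_0+\kappa_{\rm reg}}\right)^2\le \mathrm{Price}(\mathcal P_\nu)\le\nu\,(c_0+\kappa).$$

*(b) If there are no mediators, then*
$$\mathrm{Price}(\mathcal P_\nu)=\nu\,(c_0+\kappa).$$

*(c) For all $\sigma,\rho>0$,*
$$\sigma^2\left(\sqrt{c_0}+\sqrt{c_0+\kappa_{\rm reg}}\right)^2\le \mathrm{Price}(\mathcal W_{\sigma,\rho})\le\left(\sigma\sqrt{c_0}+(\sigma+\rho)\sqrt{c_0+\kappa}\right)^2.$$

In a regular graph, then, no strategy improves on the guarantee of the cheapest cut formula by more than a factor of four. This factor does not depend on the size of the graph, the number of formulas or the costs. Without mediators no improvement is possible. In a regular graph the two bounds in (c) meet as $\rho\to0$.

The theorem has a counterpart under the usual pointwise overlap conditions.

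**Corollary 1.** *Let $\mathcal G$ be regular, $0<\eta<1/2$ and $\Gamma>1$. Let $\mathcal B$ be the class with $Y\in\{-1,1\}$, $e\ge\eta$ and $1/\Gamma\le p_1/p_{-1}\le\Gamma$. Then*
$$\frac2\pi\,(c_0+\kappa)\le\mathrm{Price}(\mathcal B)\le\left(\frac1{\eta(1-\eta)}+(\Gamma-1)^2\right)(c_0+\kappa).$$

Sometimes the treatment node is a pair $(X,L)$, where $L$ is a feature such as timing that is recorded with $X$ but not intervened on. No condition on the graph is then needed.

**Corollary 2.** *Take any graph $\mathcal G$. Add a covariate $L$ of cost zero with the same parents and children as $X$, and a hidden common parent of $X$ and $L$. In the new graph, Theorem 1 and Corollary 1 hold with $\kappa_{\rm reg}=\kappa=\kappa(\mathcal G)$.*

**Proof Outline.** Along a regular route we plant a confounder $t_\gamma$ of the treatment and an innovation $\xi_\gamma$ at a child of the treatment. The outcome depends on $t_\gamma+\xi_\gamma$. Random keys ensure that only this sum is visible until a link of the route is measured. Until then, confounding through $t_\gamma$ can mask an effect on $\xi_\gamma$.

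We superpose the routes of a flow with amplitudes proportional to $\sqrt{f_\gamma}$. Measuring $u$ then yields Fisher information at most about the total weight of the routes through $u$, which is at most $c_u$. A martingale argument extends this accounting to adaptive strategies, and the van Trees inequality converts it into a risk bound. For (b) we multiply the secrets of all routes, so that covariates are useless until every route has been intercepted on the same unit. The upper bounds come from Theorem 2 below. □

## 4 Min-Cut Algorithms

Fix a cut $R$ and list $W=(X,Z_R,Y)$ as $W^1,W^2,\dots$ in a topological order of $\mathcal G$. For a positive distribution $q$ of $W$ and a side $S\in\{R,R^c\}$, let $q_S=\prod_{i:W^i\in S}q(w^i\mid w^{<i})$. The formula of the cut is
$$\Psi_R(q)=\sum_{x,x',z,y}x\,y\;q_{R^c}(x,z,y)\,q_R(x',z,y).$$

Without mediators we may list $X$ just before $Y$. Then $\Psi_R$ is the adjustment formula, and $\kappa$ is the cost of a cheapest adjustment set, by the separator characterization in [18]. In the front-door graph, leaving only the mediator outside $R$ gives the front-door formula. Other cuts combine the two.

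Define $D_ih=\mathbb E[h\mid W^{\le i}]-\mathbb E[h\mid W^{<i}]$ and $\Pi_S=\sum_{i:W^i\in S}D_i$. The operators $\Pi_R$ and $\Pi_{R^c}$ are projections onto orthogonal subspaces of $L^2(p)$. The next lemma restates results of [1, 17] in the form we need.

**Lemma 3.** *For every cut, $\Psi_R(p)=\tau$, and $\Psi_R$ has influence function $\phi_R=\Pi_{R^c}(\alpha Y)+\Pi_R(\beta Y)$.*

Algorithm 1 uses this formula on every unit. Algorithm 2 adds a sample without covariates, in the spirit of double sampling [13]. Both set $\Psi_R(\hat q)=0$ if $\hat q$ has an empty cell.

> **Algorithm 1** MinCut
> **Input** $\mathcal G$, costs, $B$
> Compute a minimum cut $R$
> Observe $(X,Z_R,Y)$ on $\lfloor B/(c_0+\kappa)\rfloor$ units, with empirical distribution $\hat q$
> **Return** $\Psi_R(\hat q)$

> **Algorithm 2** MinCut with double sampling
> **Input** $\mathcal G$, costs, $B$, $\sigma$, $\rho$
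> Compute a minimum cut $R$, and set $(s_0,s_1)=(\sigma,\sigma+\rho)$ and $(C_0,C_1)=(c_0,c_0+\kappa)$
> $n_i\leftarrow\lfloor Bs_iC_i^{-1/2}/(s_0\sqrt{C_0}+s_1\sqrt{C_1})\rfloor$ for $i=0,1$
> Observe $(X,Y)$ on $n_0$ units, with empirical distribution $\hat q_0$
> Observe $(X,Z_R,Y)$ on $n_1$ other units, with empirical distribution $\hat q_1$
> **Return** $\Psi_R(\hat q_1)-\mathbb E_{\hat q_1}[XY]+\mathbb E_{\hat q_0}[XY]$

**Theorem 2.** *Let $\kappa<\infty$. Algorithm 1 achieves the upper bound in Theorem 1(a), and Algorithm 2 achieves the upper bound in Theorem 1(c).*

The extra sample can matter. On $\mathcal W_{\sigma,\rho}$, the guarantee of Algorithm 1 tends to $4\sigma^2(c_0+\kappa)$ as $\rho\to0$. When $\kappa\gg c_0$, that of Algorithm 2 is about a quarter of this.

## 5 Graphs on Which Every Formula Is Too Expensive

This section shows that the condition on the graph cannot simply be dropped. Let $K$ be even and let $J$ range over the subsets of $\{1,\dots,K\}$ of size $K/2$. The graph $\mathcal G_K$ has the following nodes.

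- There are roots $U_0,\dots,U_{K+1}$, and a root $H_J$ for each $J$.
- Whenever $i<i'$ are consecutive elements of some $J\cup\{0,K+1\}$, there is a node $W_{ii'}$ with parents $U_i,U_{i'}$. We write $W_J$ for the collection of those arising from $J$.
- A node $A$ has parents $U_{K+1}$ and all the $H_J$. The treatment $X$ has parents $U_0$ and $A$.
- Each mediator $M_J$ has parents $X$, $H_J$ and $W_J$. The parents of $Y$ are all the $M_J$.

Let $c_0=1$. The nodes $U_0$, $U_{K+1}$ and $H_J$ are hidden, each of $U_1,\dots,U_K$ costs 1, and the other covariates are free. There are $2^{O(K)}$ nodes, and $A$ is the only instrument.

**Theorem 3.** *On $\mathcal G_K$, let $\mathcal O$ be the class with $|Y|\le1$ and $e\ge1/4$.*

*(a) Every set of covariates that identifies $\tau$ costs more than $K/2$. At some $p\in\mathcal O$, every differentiable identification formula has cost-adjusted asymptotic variance greater than $K/2$.*

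*(b) $\mathrm{Price}(\mathcal O)\le156$.*

The strategy in (b) measures at most one costly variable per unit. It estimates each mediator's mechanism by averaging over half of these variables, whereas a single formula must intercept every $J$ at once. In the worst case, even an oracle for the best arm loses a factor of order at least the logarithm of the number of nodes.

## 6 Discussion

A minimum cut describes a cheap way to identify a causal effect. We have shown that the dual flow has a statistical meaning: it describes confounding that no strategy can remove for much less. In regular graphs this justifies the use of a single formula in the minimax sense. Adaptive methods such as [8, 9, 11] can still gain at favourable distributions, but they can improve the guarantee on $\mathcal P_\nu$ by at most a factor of four.

The results are asymptotic in the budget, and the least favourable models may need large state spaces. The price can be lower under parametric assumptions. It can also be lower if overlap is assumed for variables that our classes leave unconstrained, such as instruments.

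We have not determined the exact constant in Theorem 1(a) when there are mediators, nor the price when $\kappa_{\rm reg}<\kappa$. Theorem 3 shows that a general answer to the second question must account for mixtures of measurement sets.

## References

[1] R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research*, 23, 2022.

[2] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1, 1988.

[3] G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

[4] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[5] M. Franklin and M. Yung. Secure hypergraphs: Privacy from partial broadcast. In *Symposium on Theory of Computing*, 1995.

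[6] I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: The generalized front door criterion. *Journal of the Royal Statistical Society B*, 82, 2020.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[8] S. Gupta, Z. C. Lipton, and D. Childers. Efficient online estimation of causal effects by deciding what to observe. In *Advances in Neural Information Processing Systems*, 2021.

[9] S. Gupta, Z. C. Lipton, and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.

[10] L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. arXiv:1907.02435, 2019.

[11] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. In *Advances in Neural Information Processing Systems*, 2021.

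[12] L. Mareis and M. Drton. Cost-aware optimized front-door experimental design. arXiv:2603.22024, 2026.

[13] J. Neyman. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 33, 1938.

[14] A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21, 2020.

[15] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[16] E. Smucler and A. Rotnitzky. A note on efficient minimum cost adjustment sets in causal graphical models. arXiv:2201.02037, 2022.

[17] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[18] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270, 2019.

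## A Proofs of the Graphical Lemmas

**Proof of Lemma 1.** A route starts inside any cut $R$ and ends outside it, so it has a link in $Z_R$.

Conversely, let $Z$ contain a link of every route. Let $R$ be the set of nodes reachable from $X$ by repeatedly moving within sets $\mathcal N(u)$ with $u\notin Z$. A shortest such sequence to a child of $X$ would be a route with no link in $Z$, so $R$ is a cut. For $u\notin Z$, the set $\mathcal N(u)$ lies inside $R$ or is disjoint from it. Hence $Z_R\subseteq Z$.

Now form the bipartite graph that joins a new copy of each covariate $u$ to the nodes of $\mathcal N(u)$. Give that copy capacity $c_u$, and give the original nodes infinite capacity. Routes are the simple paths from $X$ to its children in this graph. The remaining claims follow from the max-flow min-cut theorem with vertex capacities [4]. □

**Proof of Lemma 2.** Without mediators $w_k=Y$, so $j=k$ is a pivot.

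For the second claim, note that instruments are ancestors of $X$, and that a child of an instrument is an instrument or $X$. Also, $w_k$ is not an instrument. It suffices to show that the instruments among $w_1,\dots,w_k$ form an initial segment, since the index of the first non-instrument is then a pivot.

Suppose that $w_a$ is an instrument and $w_{a-1}$ is not, with $a\ge2$. Then $u_a$ is not an instrument, so it is an outside parent of the component of $w_a$. As long as the subsequent links are instruments, the junctions stay in this component. Since $w_k$ lies outside it, there is a first $i>a$ for which $u_i$ is not an instrument. Then $u_i\ne u_a$ is a second outside parent, a contradiction. □

## B From Information per Unit Cost to Risk

A *curve* is a family of models $p_\theta$, for $\theta$ near zero, on fixed state spaces. We require each entry of each mechanism to be a polynomial in $\theta$ that is either identically zero or positive at $\theta=0$. Let $\tau(\theta)$ be the effect. Let $p_{\theta,\delta}$ be the positive model obtained by mixing every mechanism with the uniform distribution, with weight $\delta>0$ on the latter.

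A *tree* $T$ is a deterministic rule that observes $(X,Y)$ on one unit and then adaptively measures covariates of finite cost. Let $C_T\ge c_0$ be its random cost, and let $I_T$ be the Fisher information about $\theta$ in its observations.

**Lemma 4.** *Suppose that a curve satisfies $I_T\le\Lambda\,\mathbb E[C_T]$ at $\theta=0$ for every tree. Suppose also that, for each small $\delta>0$, the class $\mathcal P$ contains $p_{\theta,\delta}$ for all $\theta$ near zero. Then $\mathrm{Price}(\mathcal P)\ge\tau'(0)^2/\Lambda$.*

*Proof.* Fix $\epsilon>0$.

*Passing to positive models.* The probability $P_\ell$ of a leaf $\ell$ of a tree is a polynomial in $(\theta,\delta)$. By the condition on the entries, $|\partial_\theta P_\ell|\le L P_\ell$ for small $|\theta|$, with $L$ independent of $\delta$. Thus $I_T=\sum_\ell(\partial_\theta P_\ell)^2/P_\ell$, with $0/0=0$, is continuous at $(0,0)$. There are finitely many trees, and $\mathbb E[C_T]\ge c_0$. We can therefore fix $\delta,\theta_0>0$ such that $\mathcal Q=\{p_{\theta,\delta}:|\theta|\le\theta_0\}\subseteq\mathcal P$ and, throughout $\mathcal Q$,
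$$I_T\le(\Lambda+\epsilon)\,\mathbb E[C_T]\ \text{ for all }T,\qquad |\partial_\theta\tau-\tau'(0)|\le\epsilon. \tag{1}$$

*Passing to many units.* Fix a strategy and condition on its random seed. Every history is an intersection of events that each concern one unit. Hence the distribution of the next observation given the history is its distribution given what has been seen of the same unit. Let $\Delta_l$ be the score of this conditional distribution at step $l$. The $\Delta_l$ are martingale differences that sum to the score of the transcript, so the transcript has information $\sum_l\mathbb E[\Delta_l^2]$.

Group these terms by unit. Given the complete records of all other units, a unit is either never recruited or is examined by a fixed tree $T$. In the second case its terms have total expectation $I_T$, and the expected amount spent on it is $\mathbb E[C_T]$. By (1), the transcript has information $I(\theta)\le(\Lambda+\epsilon)B$.

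*The risk bound.* Take a smooth prior density $\varpi$ on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $I_\varpi$. The van Trees inequality [7] states that every estimator satisfies
$$\int\mathbb E_\theta[(\hat\tau-\tau)^2]\,\varpi\,d\theta\ \ge\ \frac{\left(\int\partial_\theta\tau\;\varpi\,d\theta\right)^2}{I_\varpi+\int I(\theta)\,\varpi\,d\theta}.$$
Insert the bounds above and average over the seed. Multiply by $B$, and let $B\to\infty$ and then $\epsilon\to0$. □

We bound $I_T$ by giving the tree extra information. Let $s$ be the score of the complete model, including any internal randomness of the mechanisms. If a $\sigma$-field $\mathcal F$ contains the tree's observations, then Jensen's inequality gives
$$I_T\le\mathbb E\big[\mathbb E[s\mid\mathcal F]^2\big].\tag{2}$$

## C Proofs of the Lower Bounds

### C.1 Sharing a Secret along a Route

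Fix a modulus $q$ and a regular route with pivot $j$. Each link $u_i$ draws a uniform *key* $r_i\in\mathbb Z_q$ and stores it as a coordinate of its value. Both $w_{i-1}$ and $w_i$ can read $r_i$. A node *delivers* a message to a descendant along a directed path as follows: it stores the message, and each intermediate node stores a copy.

For $0<i<j$, junction $w_i$ forms the message $m_i=r_{i+1}-r_i$. It delivers this to $X$ if it is an ancestor of $X$, and to $w_j$ otherwise. In neither case is $X$ an intermediate node. The messages sum to $r_j-r_1$, so the mechanisms of both $X$ and $w_j$ can compute the *secret*
$$\omega=r_1+\sum_{\text{delivered to }X}m_i=r_j-\sum_{\text{delivered to }w_j}m_i .$$
The map $(r_1,\dots,r_j)\mapsto(\omega,m_1,\dots,m_{j-1})$ is a bijection. Hence $\omega$ is uniform and independent of these messages.

Different routes use independent keys and separate coordinates, and covariates store nothing but keys and messages. When applying (2), we reveal all messages at the start. A route is *opened* when one of its links is measured, and we then reveal all of its randomness. This includes everything the tree sees.

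### C.2 Parts (a) and (c) of Theorem 1

**The model.** Take a flow of value $F\in(0,\infty)$ on regular routes, and put $a_\gamma=\sqrt{f_\gamma/F}$. Fix positive integers $d_1,d_2$, and let $d=d_1+d_2$, $b=d_2/d$ and $q=2^{d+1}$.

On each route, share a secret $\omega$ as above. Read the last $d_1$ binary digits of $\omega$ as signs, and let $t$ be their sum. Node $w_k$ draws, but does not store, an integer $\xi$. At $\theta=0$ it is a sum of $d_2$ independent fair signs. With the convention $r_{k+1}=\xi$, define the remaining messages in $\mathbb Z_q$ by
$$m_j=r_{j+1}+t,\qquad m_i=r_{i+1}-r_i\quad(j<i\le k).$$
For $i\ge j$, junction $w_i$ computes $m_i$ and delivers it to $Y$ along a path that avoids $X$. Such a path exists because $w_i$ is not an instrument, and no delivery is needed if $w_i=Y$. These messages sum to $t+\xi$ modulo $q$. Since $q>2d$, the mechanism of $Y$ recovers the integer $t+\xi$ by taking the representative in $(-q/2,q/2]$.

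For each route define
$$\bar t=\frac t{\sqrt{d_1}},\qquad \bar\xi=\frac\xi{\sqrt{d_2}},\qquad y=\frac{t+\xi}{\sqrt d}=\sqrt{1-b}\,\bar t+\sqrt b\,\bar\xi,\qquad g=\sqrt{1-b}\,\bar\xi-\sqrt b\,\bar t .$$
Let $\bar Y=\sum_\gamma a_\gamma y_\gamma$ and $Y=\sigma_0\bar Y$, where $\sigma_0>0$. Set
$$\lambda=\sqrt{c_0(1-b)}-\sqrt{Fb},\qquad\mu=\sqrt{c_0b}+\sqrt{F(1-b)} .$$
The parameter enters through the mechanism of $X$ and through the $\xi_\gamma$, which are drawn independently given $X$:
$$e_\theta(x\mid\cdot)=\tfrac12\Big(1+\theta x\lambda\sum_\gamma a_\gamma\bar t_\gamma\Big),\qquad P_\theta(\xi_\gamma\mid X=x)=P_0(\xi_\gamma)\,(1+\theta x\mu a_\gamma\bar\xi_\gamma).$$
The second expression respects the graph because $w_k$ is a child of $X$. This defines a curve, whose score at zero is
$$s=X\sum_\gamma a_\gamma(\lambda\bar t_\gamma+\mu\bar\xi_\gamma)=X\Big(\sqrt{c_0}\,\bar Y+\sum_\gamma\sqrt{f_\gamma}\,g_\gamma\Big).\tag{3}$$
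Under $\mathrm{do}(X=x)$, the variable $\bar t_\gamma$ has mean zero and $\bar\xi_\gamma$ has mean $\theta x\mu a_\gamma$. Hence
$$\tau'(0)=2\sigma_0\mu\sqrt b.\tag{4}$$

**What the messages reveal.** Work at $\theta=0$, where $X$ and the routes are mutually independent. On one route, $(r_1,\dots,r_k)\mapsto(\omega,m_1,\dots,m_{k-1})$ is a bijection. So $m_1,\dots,m_{k-1}$ are independent of $(\omega,\xi)$. Given them, knowing $m_k$ is equivalent to knowing $t+\xi$. Conditionally on all messages, the $d$ signs $\varepsilon_i$ that make up $t$ and $\xi$ are therefore fair signs conditioned only on their sum $S$.

Write $g=\sum_i\chi_i\varepsilon_i$. The definition of $g$ gives $\sum_i\chi_i=0$ and $\sum_i\chi_i^2=1$. Given $S$, the signs are exchangeable, and for $i\ne i'$,
$$\mathbb E[\varepsilon_i\varepsilon_{i'}\mid S]=\frac{S^2-d}{d(d-1)}\ge-\frac1{d-1}.$$
It follows that
$$\mathbb E[g\mid\text{messages}]=0,\qquad \mathbb E[g^2\mid\text{messages}]=1-\frac{S^2-d}{d(d-1)}\le\Lambda:=\frac d{d-1}.\tag{5}$$

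**Information is bounded by cost.** Fix a tree. Let $\mathcal F_l$ be generated by $X$, all messages, and the randomness of the routes opened by its first $l$ measurements. The next measurement is determined by $\mathcal F_l$.

An atom of $\mathcal F_l$ constrains an unopened route only through its messages. Given $\mathcal F_l$, the unopened routes are thus independent and satisfy (5). Consequently
$$\mathbb E[s\mid\mathcal F_l]=X\Big(\sqrt{c_0}\,\bar Y+\sum_{\gamma\text{ opened}}\sqrt{f_\gamma}\,g_\gamma\Big).$$
This martingale starts with second moment $c_0$. If the next measurement is $u$, the increment has conditional variance at most
$$\Lambda\sum_{\gamma\text{ has link }u}f_\gamma\le\Lambda c_u .$$
By (2), $I_T\le c_0+\Lambda\,\mathbb E[C_T-c_0]\le\Lambda\,\mathbb E[C_T]$.

**Conclusion.** Under $p_{0,\delta}$ we have $\alpha=2X$ and $\beta=0$, and $\mathbb E[Y^2]\to\sigma_0^2$ as $\delta\to0$. For fixed $\delta>0$ these quantities are continuous in $\theta$. Lemma 4 therefore applies to $\mathcal P_\nu$ if $4\sigma_0^2<\nu$, and to $\mathcal W_{\sigma,\rho}$ if $\sigma_0<\sigma$. By (4), the price is at least $\sigma_0^2(2\mu\sqrt b)^2/\Lambda$.

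Writing $b=(1+\cos\vartheta)/2$ with $0<\vartheta<\pi$ gives
$$2\mu\sqrt b=\sqrt{c_0}\,(1+\cos\vartheta)+\sqrt F\sin\vartheta,$$
whose maximum is $\sqrt{c_0}+\sqrt{c_0+F}$. Let $d\to\infty$ with $b$ tending to the maximizer. Then let $F\to\kappa_{\rm reg}$, and let $\sigma_0$ increase to its upper limit.

If $\kappa_{\rm reg}=0$, use a simpler curve. Let $X$ be fair, and let a child of $X$ draw a sign with mean $\theta\sqrt{c_0}\,X$ and deliver it to $Y$, which multiplies it by $\sigma_0$. Then $I_T\le c_0$ and $\tau'(0)=2\sigma_0\sqrt{c_0}$, and Lemma 4 again gives the stated bounds. □

### C.3 Part (b) of Theorem 1

**The model.** Let $F=\kappa$, or let $F>0$ be arbitrary if $\kappa=\infty$. Apply Section C.1 to *every* route, with $q=2$ and pivot $j=k$, so that $w_j=Y$. The mechanisms of both $X$ and $Y$ can compute $t=\prod_\gamma(-1)^{\omega_\gamma}$.

Let $\zeta$ be an independent sign whose probabilities $\pi_1,\pi_{-1}$ satisfy $4\pi_1\pi_{-1}=c_0/(c_0+F)$. Put $X=t\zeta$ and $h(\zeta)=\sqrt{c_0}/(2\pi_\zeta)$. Then
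$$\mathbb E[h(\zeta)]=\sqrt{c_0},\qquad\mathbb E[h(\zeta)^2]=c_0+F .$$
Let $Y=\sigma_0\varepsilon$, where the sign $\varepsilon$ has conditional mean $\theta Xh(Xt)$. The score at zero is $s=\varepsilon Xh(\zeta)$.

At $\theta=0$ we have $\beta=0$ and $\mathbb E[\alpha^2Y^2]=\nu_0:=\sigma_0^2/(\pi_1\pi_{-1})$. Moreover,
$$\tau'(0)=\sigma_0\big(h(1)+h(-1)\big)=\frac{\sigma_0\sqrt{c_0}}{2\pi_1\pi_{-1}},\qquad\text{so}\qquad\tau'(0)^2=\nu_0(c_0+F).$$

**Information is bounded by cost.** If $F=0$, then $I_T\le\mathbb E[s^2]=c_0$. Otherwise there is at least one route. For a proper subset $\mathcal S$ of the routes, let $\mathcal F_{\mathcal S}$ be generated by $X$, $Y$, all messages and the keys of the routes in $\mathcal S$. At $\theta=0$, the sign $\zeta$ is independent of $\mathcal F_{\mathcal S}$, because the secret of a route outside $\mathcal S$ masks it in $X=t\zeta$.

The following two events belong to $\mathcal F_{\mathcal S}$:

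- the tree stops having opened exactly the routes in $\mathcal S$;
- having opened exactly those routes, it chooses a measurement that opens all the others.

Let $E$ be the event that every route is opened. It is a disjoint union of events of the second kind, so it is independent of $\zeta$. On events of the first kind, the conditional mean of $s$ is $\varepsilon X\sqrt{c_0}$. By (2),
$$I_T\le c_0\,\mathbb P(E^c)+(c_0+F)\,\mathbb P(E)\le\mathbb E[C_T],$$
where the last step uses Lemma 1: opening every route costs at least $F$.

Mixing with the uniform distribution at $\theta=0$ keeps $\beta=0$ and does not increase $\mathbb E[\alpha^2Y^2]$. Thus Lemma 4 applies whenever $\nu_0<\nu$, and gives $\mathrm{Price}(\mathcal P_\nu)\ge\nu_0(c_0+F)$. Let $\nu_0\to\nu$, and let $F\to\infty$ if $\kappa=\infty$. □

### C.4 The Corollaries

**Proof of Corollary 1.** On $\mathcal B$ we have $\mathbb E[\alpha^2]\le1/(\eta(1-\eta))$ and $|\beta|\le\Gamma-1$. Theorem 1(a) gives the upper bound.

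For the lower bound, replace the outcome in Section C.2 by $Y=\mathrm{sign}(\bar Y)$, with $\mathrm{sign}(0)=1$. It is still a function of the messages, so the information bound is unchanged. The models $p_{\theta,\delta}$ lie in $\mathcal B$ for small $\theta$. Since $\bar\xi=\sqrt b\,y+\sqrt{1-b}\,g$, equation (5) gives
$$\tau'(0)=2\mu\,\mathbb E\Big[Y\sum_\gamma a_\gamma\bar\xi_\gamma\Big]=2\mu\sqrt b\;\mathbb E|\bar Y|.$$
By the central limit theorem and $\mathbb E[\bar Y^2]=1$, we have $\mathbb E|\bar Y|\to\sqrt{2/\pi}$ as $d\to\infty$. Conclude as before. If $\kappa=0$, use the simpler curve with $\sigma_0=1$. □

**Proof of Corollary 2.** A directed path through $X$ can be diverted through $L$. The new graph therefore has no instruments and is regular. A cut of $\mathcal G$ extends to it by placing both new nodes with $X$, which adds only the free node $L$ to the boundary. Conversely, restricting a cut of the new graph to $\mathcal G$ cannot enlarge its boundary. So $\kappa$ is unchanged. □

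## D Proofs of the Upper Bounds

**Proof of Lemma 3.** Call a covariate outside $Z_R$ unmeasured. It appears only in mechanisms on its own side of the cut. For $S\in\{R,R^c\}$, let $L_S(w)$ be the product of the mechanisms of $S$, summed over the unmeasured variables in $S$. Then $p(w)=L_R(w)L_{R^c}(w)$.

The same factorization holds for every initial segment of the topological order. Appending an unmeasured node changes neither factor, and appending a measured node changes only the factor of its own side. Each $p(w^i\mid w^{<i})$ is thus a ratio of successive values of that factor. Telescoping gives $L_S=p_S$.

No mechanism in $R$ has $X$ as a parent. Deleting the mechanism of $X$ therefore amounts to summing $L_R$ over $X$, and
$$p_x(z,y)=p_{R^c}(x,z,y)\sum_{x'}p_R(x',z,y).$$
This proves $\Psi_R(p)=\tau$. Summing out the unmeasured variables in the same way gives, for $w=(x,z,y)$,
$$p(w)\,\mathbb E[\alpha\mid w]=x\,p_x(z,y),\qquad p(w)\,\mathbb E[\beta\mid w]=p_R(w)\big(p_{R^c}(1,z,y)-p_{R^c}(-1,z,y)\big).$$

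Perturb the distribution of $W$ in any direction, with score $s$. The logarithmic derivative of $q(w^i\mid w^{<i})$ is $D_is$, so that of $q_S$ is $\Pi_Ss$. By the product rule and the last display, the derivative of $\Psi_R$ is
$$\mathbb E[\alpha Y\,\Pi_{R^c}s]+\mathbb E[\beta Y\,\Pi_Rs]=\mathbb E[\phi_R\,s].\qquad□$$

**Proof of Theorem 2.** The functional $\Psi_R$ is bounded by $2\max|y|$ and is smooth near the margins of a compact family $\mathcal Q$. The empirical distribution leaves such a neighbourhood with exponentially small probability. A Taylor expansion then shows that, on $n$ units, the plug-in estimator has bias $O(1/n)$ and mean squared error $(\|\phi_R\|^2+o(1))/n$, uniformly on $\mathcal Q$.

On $\mathcal P_\nu$, orthogonality of the two projections gives
$$\|\phi_R\|^2\le\|\alpha Y\|^2+\|\beta Y\|^2\le\nu.$$
This proves the claim for Algorithm 1.

For Algorithm 2, note that $XY-\mathbb E[XY]=(\Pi_{R^c}+\Pi_R)(XY)$. The part of the estimate computed from $\hat q_1$ thus has influence function
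$$(\Pi_{R^c}-\Pi_R)(XY)+\big[\Pi_{R^c}((\alpha-2X)Y)+\Pi_R(\beta Y)\big].$$
On $\mathcal W_{\sigma,\rho}$, the first term has norm at most $\sigma$ and the bracket has norm at most $\rho$. The two samples are independent, so the mean squared error is at most $s_0^2/n_0+s_1^2/n_1+o(1/B)$. With the chosen sample sizes, this is $\big((s_0\sqrt{C_0}+s_1\sqrt{C_1})^2+o(1)\big)/B$. □

## E Proof of Theorem 3

**Part (a).** A set of cost at most $K/2$ omits $\{U_j:j\in J\}$ for some $J$. We give two positive models that agree on all the other non-hidden variables. Every variable is a sign. "Noisy" means multiplied by an independent sign of mean $1/2$. In both models $Y$ is a noisy copy of $M_J$, and variables not mentioned are independent and fair.

In the first model:

- each $W_{ii'}$ in $W_J$ is a noisy $U_iU_{i'}$;
- $A$ is a noisy $U_{K+1}H_J$;
- $X$ is a noisy $U_0A$;
- $M_J$ is a noisy product of $H_J$ and the members of $W_J$.

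Here $\tau=0$. Given the noises, $(W_J,A,X)$ is a bijective function of the roots involved, and is therefore uniform. Also $XM_J$ equals the product of the noises in the list, which has some mean $\varrho>0$.

In the second model $(W_J,A,X)$ is uniform, and $M_J$ is $X$ times an independent sign of mean $\varrho$. The two models agree as required, but now $\tau=\varrho$. So the set does not identify $\tau$.

Finally, vary $\varrho$ near zero in the second model. At $\varrho=0$ the distribution lies in $\mathcal O$, the score has norm one, and $d\tau/d\varrho=1$. By the Cauchy–Schwarz inequality, the influence function of any identification formula has variance at least one there.

**Part (b).** Fix $x$, and write $\mathbb E_x$ for expectation under $\mathrm{do}(X=x)$. In this proof $W$ and $M$ collect all the $W_{ii'}$ and all the $M_J$. Under the intervention the $M_J$ are independent given $W$, so
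$$\mathbb E_x[Y]=\sum_{w,m}p(w)\,g(m)\prod_JQ_J(m_J\mid w_J),\tag{6}$$
where $g(m)=\mathbb E[Y\mid M=m]$ and $Q_J(m_J\mid w_J)=p_x(m_J\mid w_J)$.

For $1\le j\le K$, let $Z_j$ consist of $U_j$, $A$, and all $W_{ii'}$ except those with $i<j<i'$. Given $Z_j$, the joint distribution of $X$ and the remaining roots splits into two factors. One involves $X$ and the $U_i$ with $i<j$. The other involves the $H_J$ and the $U_i$ with $i>j$. Hence $X$ is independent of the $H_J$ jointly, given $Z_j$. Since $W_J\subseteq Z_j$ whenever $j\in J$, adjusting for $Z_j$ identifies the joint interventional distribution of $(M_J,W_J)_{J\ni j}$. Also $p(x\mid Z_j)\ge1/4$.

Let $n$ be the largest multiple of $K$ with $3n\le B$. Measure the free covariates on all units, and proceed as follows.

1. Use $n$ units to estimate $p(w)$ and $g$ empirically.
2. For each $j$, measure $U_j$ on $n/K$ further units. From the empirical distribution adjusted for $Z_j$, compute estimates $\hat Q_J^{\,j}$ for all $J\ni j$.
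3. Substitute the estimates from step 1 and $\hat Q_J=\frac2K\sum_{j\in J}\hat Q_J^{\,j}$ into (6).

The total cost is $3n$. As in the proof of Theorem 2, it suffices to bound the variance of the linearization.

The sample in step 1 contributes the influence function
$$\mathbb E_x[g\mid W]-\mathbb E_x[g]+\frac{p_x(M)}{p(M)}\big(Y-g(M)\big).$$
Its two parts are orthogonal, and $p_x(M)\le4p(M)$. Its variance is thus at most $1+4=5$.

For the other samples, put $h_J=\mathbb E_x[g\mid M_J,W_J]-\mathbb E_x[g\mid W_J]$. In $L^2(p_x)$, this is the projection of $g$ onto the functions of $(M_J,W_J)$ with mean zero given $W_J$. These subspaces are mutually orthogonal, so
$$\sum_J\mathbb E_x[h_J^2]\le1.$$

A perturbation $\dot Q_J$ changes (6) by $\sum_{w_J,m_J} p(w_J)\,\dot Q_J\,h_J$. Because $h_J$ is conditionally centred, the linearized contribution of sample $j$ equals that of the adjusted mean of the fixed function $G_j=\frac2K\sum_{J\ni j}h_J$. Its asymptotic variance is
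$$\mathbb E\left[\frac{\mathrm{var}(G_j\mid x,Z_j)}{p(x\mid Z_j)}\right]+\mathrm{var}\big(\mathbb E[G_j\mid x,Z_j]\big)\le4\,\mathbb E_x[G_j^2].$$
The $K$ samples are independent and each $J$ has $K/2$ elements. Together they contribute at most
$$\frac Kn\sum_{j=1}^K\frac{16}{K^2}\sum_{J\ni j}\mathbb E_x[h_J^2]\le\frac8n .$$

The estimate of $\mathbb E_x[Y]$ therefore has mean squared error at most $(13+o(1))/n$. Using the same data for both values of $x$, the estimate of $\tau$ has mean squared error at most $(52+o(1))/n=(156+o(1))/B$. □
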